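\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{indentfirst}
\usepackage{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dv}{div}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\inprod}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem*{rem}{Remark}

\title{Coupling eigenfunctions with a Gaussian vector by a deterministic flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Du's Wasserstein bound for the normal approximation of orthonormal eigenfunctions, with nonzero eigenvalues, of the Witten Laplacian $\Delta_w=\Delta-\nabla H$ on a closed manifold. The constant is the same. We write down a measure preserving ordinary differential equation under which the eigenfunctions and a Gaussian vector approximately rotate into each other. A quarter turn couples the two, and the bound is read off from the coupling. No diffusion, Stein equation or smoothing of test functions is needed. By a separate integration by parts, we also treat Du's exponential approximations. For a Haar unitary $n\times n$ matrix $U$, the Kolmogorov distance from $|\Tr(U^k)|^2/m$ to the exponential law is at most $\sqrt{8m}/n$, where $m=\min(k,n)$. For the circular $\beta$-ensemble with $k$ and $\beta>0$ fixed, the corresponding distance is $O(1/n)$.
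\end{abstract}

\section{Introduction}

The method of Stein \cite{stein} estimates the distance from a random variable to the normal law by measuring how far it is from satisfying Gaussian integration by parts. In \cite{meckes-L,meckes-M}, Meckes applied an infinitesimal form of the method to eigenfunctions of the Laplacian, with exchangeable pairs coming from the geodesic flow. She showed that eigenfunctions are nearly Gaussian when the inner products of their gradients are nearly constant. In \cite{du}, Du extended this to the Witten Laplacian. His proof runs a diffusion on the frame bundle, verifies a Lindeberg condition by exit time asymptotics and the Girsanov transform, and then invokes the abstract approximation theorem of \cite{meckes-M}. In \cite{gm}, the authors streamlined this scheme for reversible Markov processes. Their version keeps both the abstract theorem and the Lindeberg condition.

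The shortest earlier route known to us avoids exchangeable pairs. Integration by parts on the manifold gives a Stein kernel for the eigenfunctions \cite[Proposition 5.1]{lnp}, and a Stein kernel controls the Wasserstein distance \cite{npr,lnp,fathi}; see also \cite{llw}. Most of the work is in the second step. One smooths a Lipschitz test function and either solves its Stein equation or interpolates along the Ornstein--Uhlenbeck semigroup. This produces second derivatives of the test function, and a further Gaussian integration by parts is needed to get back to first derivatives. For Wasserstein distances of higher order, \cite{lnp,fathi} use the Otto--Villani estimate along the semigroup.

The purpose of this paper is to replace these steps by an explicit coupling. Let $W$ be the vector of eigenfunctions at a random point and let $Z$ be an independent standard Gaussian vector. We move the point and $Z$ by an ordinary differential equation which preserves their joint law, and for which
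$$\dot Z_t=W_t,\qquad \dot W_t=-Z_t+\text{error}.$$
Without the error this is a rotation, and $Z_{\pi/2}=W$. In general $Z_{\pi/2}$ is still exactly Gaussian, and $Z_{\pi/2}-W$ is an average of the error. The proof therefore consists of computing one divergence and one time derivative. Apart from calculus, it uses only Liouville's theorem that a divergence free flow preserves volume. The same coupling bounds the Wasserstein distances of all orders.

The ingredients have earlier sources. Our equation is a generalized Nos\'e--Hoover thermostat, and the invariance of the measure for such equations is familiar in molecular dynamics \cite{hoover,kbb}. The matrix in the error term is the one behind the Stein kernel of \cite{lnp}, and the quarter turn is a pathwise counterpart of the usual interpolation $W\cos t+Z\sin t$. What we have not seen elsewhere is the use of this flow as a coupling for normal approximation.

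The paper is arranged in the following way. Sections 2 and 3 contain the whole proof of the main theorem, which is \cite[Theorem 3.6]{du}. Sections 4 and 5 are independent of them. There we give short proofs, with better rates, of the two random matrix results of \cite{du}, which extend work of Fulman and Ross \cite{fr}. Each of these two results needs a correction as printed, and we explain it in a remark.

\subsection{Notation}

Throughout, $M$ is a compact Riemannian manifold without boundary, with volume measure $dx$. The potential $H$ is smooth, and we add a constant to it so that $d\mu=e^{-H}dx$ is a probability measure. The Witten Laplacian is
\begin{equation}\label{witten}
\Delta_w u=\Delta u-\inprod{\nabla H}{\nabla u}=e^{H}\dv(e^{-H}\nabla u).
\end{equation}
We write $|\cdot|$ for the Euclidean norm, $\|A\|_{H.S}=(\sum_{i,j}A_{ij}^2)^{1/2}$ for the Hilbert--Schmidt norm, and $\gamma$ for the standard Gaussian measure on $\R^k$. The Wasserstein and Kolmogorov distances are
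$$d_W(S,S')=\sup_{\mathrm{Lip}(g)\le1}|\E g(S)-\E g(S')|,\qquad d_K(S,S')=\sup_{r\in\R}|\mathbb P(S\le r)-\mathbb P(S'\le r)|.$$
If $S$ and $S'$ are defined on the same probability space, then clearly $d_W(S,S')\le\E|S-S'|$.

\section{Building the coupling}

Let $f=(f_1,\dots,f_k):M\to\R^k$ be smooth, with $\Delta_wf_j=-\nu_jf_j$ and $\nu_j>0$. Sample $(X,Z)$ from $\mu\otimes\gamma$, and solve the following equation on $M\times\R^k$:
\begin{equation}\label{flow}
\dot X_t=-\sum_{j=1}^k\frac{Z_t^j}{\nu_j}\,\nabla f_j(X_t),\qquad \dot Z_t=f(X_t),\qquad (X_0,Z_0)=(X,Z).
\end{equation}
Since $M$ is compact and $|\dot Z_t|\le\max|f|$, the solution stays in a compact set on bounded time intervals. Hence it exists for all $t\in\R$.

\begin{lem}\label{invariant}
For every $t$, the law of $(X_t,Z_t)$ is $\mu\otimes\gamma$.
\end{lem}
\begin{proof}
Let $\Xi$ be the vector field in \eqref{flow}, and let $\rho(x,z)=(2\pi)^{-k/2}e^{-H(x)-|z|^2/2}$ be the density of $\mu\otimes\gamma$. Taking the divergence in $x$ by \eqref{witten}, and then in $z$, we get
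$$\dv(\rho\,\Xi)=-\rho\sum_j\frac{z_j}{\nu_j}\Delta_wf_j-\rho\sum_jz_jf_j=0.$$
The claim is now Liouville's theorem. Indeed, if $\Phi_t$ is the flow of $\Xi$ and $J_t$ is its Jacobian, then $\frac{d}{dt}[\rho(\Phi_t)J_t]=\dv(\rho\,\Xi)(\Phi_t)\,J_t=0$, so $\rho(\Phi_t)J_t=\rho$.
\end{proof}

\section{Approximate normality of the eigenfunctions}

Set $W=f(X)$ and $W_t=f(X_t)$, and define a $k\times k$ matrix by
$$A_{ij}(x)=\delta_{ij}-\frac{\inprod{\nabla f_i(x)}{\nabla f_j(x)}}{\nu_j}.$$

\begin{lem}\label{turn}
Along every solution of \eqref{flow},
\begin{equation}\label{key}
Z_{\pi/2}-W=\int_0^{\pi/2}A(X_t)Z_t\,\cos t\,dt.
\end{equation}
\end{lem}
\begin{proof}
We have $\dot Z_t=W_t$, and the chain rule gives $\dot W_t=-Z_t+A(X_t)Z_t$. Therefore
$$\frac{d}{dt}\big(W_t\cos t+Z_t\sin t\big)=(\dot W_t+Z_t)\cos t+(\dot Z_t-W_t)\sin t=A(X_t)Z_t\cos t.$$
Integrate from $0$ to $\pi/2$.
\end{proof}

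Taking expectations now gives the main theorem.

\begin{thm}\label{main}
Let $M$ be compact without boundary and let $H$ be smooth. Let $f_1,\dots,f_k$ be eigenfunctions of $\Delta_w$, orthonormal in $L^2(\mu)$, with eigenvalues $-\nu_i<0$. If $X$ has law $\mu$, $W=(f_1(X),\dots,f_k(X))$ and $Z$ is standard Gaussian in $\R^k$, then
$$d_W(W,Z)\le\Big[\max_{1\le i\le k}\nu_i^{-1}\Big]\cdot\E\sqrt{\sum_{i,j=1}^k\Big[\inprod{\nabla f_i(X)}{\nabla f_j(X)}-\E\inprod{\nabla f_i(X)}{\nabla f_j(X)}\Big]^2}.$$
\end{thm}
\begin{proof}
By Lemma \ref{invariant}, $Z_{\pi/2}$ is standard Gaussian, and $A(X_t)Z_t$ has the same law as $A(X)Z$ for every $t$. Since $\int_0^{\pi/2}\cos t\,dt=1$, identity \eqref{key} gives
$$d_W(W,Z)\le\E|Z_{\pi/2}-W|\le\E|A(X)Z|\le\E\|A(X)\|_{H.S}.$$
The last step is the Cauchy--Schwarz inequality given $X$, because $\E[\,|A(X)Z|^2\mid X]=\|A(X)\|_{H.S}^2$. By \eqref{witten} and orthonormality,
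$$\E\inprod{\nabla f_i(X)}{\nabla f_j(X)}=-\int_Mf_i\,\Delta_wf_j\,d\mu=\nu_j\delta_{ij}.$$
So the $(i,j)$ bracket in the statement equals $-\nu_jA_{ij}(X)$, and the theorem follows.
\end{proof}

\begin{rem}\mbox{}
\begin{enumerate}
\item The printed statement of \cite[Theorem 3.6]{du} omits the square on the bracket and writes $\mu_i$ for $\nu_i$. These are misprints: the proof there estimates the Hilbert--Schmidt norm displayed above.
\item Minkowski's inequality in \eqref{key} gives $\|Z_{\pi/2}-W\|_{L^p}\le\|A(X)Z\|_{L^p}$ for every $p\ge1$. For eigenfunctions, this is the estimate obtained for $p\ge2$ by semigroup methods in \cite[Section 3.2]{fathi}, following \cite{lnp}. Those methods also cover Stein kernels which do not come from a smooth flow, and we make no claim about that setting.
\end{enumerate}
\end{rem}

\section{Approximate exponentiality for the unitary group}

From now on $k\ge1$ denotes a power, and $Y$ is an exponential random variable with mean one. We again use a vector field in place of a diffusion.

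\subsection{An abstract bound for a squared modulus}

We use the Stein equation of \cite{fr}. When it is applied to a squared modulus, the error terms carry weights which make the bounds independent of the derivatives of the test function. This avoids the square root which is lost by smoothing in \cite{du}. A complex vector field acts below as a complex linear derivation.

\begin{thm}\label{expo}
Let $\E$ denote integration against a probability measure on $M$. Let $F,R:M\to\mathbb C$ be smooth, and let $V$ be a smooth complex vector field such that
$$V\overline F=1,\qquad \E[V\phi]=\E[(F+R)\phi]\quad\text{for all smooth }\phi:M\to\mathbb C.$$
Then $d_K(|F|^2,Y)\le\E|VF|+\E|R|$.
\end{thm}
\begin{proof}
Let $h:\R\to[0,1]$ be smooth and nonincreasing, with $h'$ compactly supported. For $s\ge0$ put $g(s)=\E h(Y)-\E h(s+Y)$. Integration by parts gives $g'(s)=h(s)-\E h(s+Y)$. Thus
$$g'-g=h-\E h(Y),\qquad 0\le g\le1,\qquad 0\le g'\le1.$$
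Write $g(s)=sq(s)$, where $q(s)=\int_0^1g'(us)\,du$ is smooth with values in $[0,1]$. Then $sq^2=gq\le1$ and $|sq'|=|g'-q|\le1$.

Let $S=|F|^2$ and $\phi=\overline Fq(S)$. Since $VS=F+\overline F\,VF$, we have
$$V\phi=g'(S)+\overline F^{\,2}q'(S)\,VF,\qquad F\phi=g(S).$$
The hypothesis therefore gives
$$|\E h(S)-\E h(Y)|=\big|\E[R\,\overline Fq(S)-\overline F^{\,2}q'(S)\,VF]\big|\le\E|R|+\E|VF|.$$
Let $h$ converge pointwise to the indicator of $(-\infty,r]$.
\end{proof}

\subsection{Traces of powers}

For $\beta>0$, the circular $\beta$-ensemble is the probability measure on $(\R/2\pi\mathbb Z)^n$ with density proportional to $\prod_{a<b}|\zeta_a-\zeta_b|^\beta$, where $\zeta_a=e^{\ii\theta_a}$. For $\beta=2$ it is the law of the eigenvalues of a Haar unitary matrix. Put
$$\alpha=\frac2\beta,\qquad p_k=\sum_{a=1}^n\zeta_a^k,\qquad D_k=\ii\sum_{a=1}^n\zeta_a^k\frac{\partial}{\partial\theta_a}.$$
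Then $D_k\overline{p_k}=kn$ and $D_kp_k=-kp_{2k}$. The next identity is the standard loop equation, an idea going back to \cite{johansson}. The same algebra appears in \cite{webb,du}.

\begin{lem}\label{loop}
For every smooth $\phi$,
$$\alpha\,\E[D_k\phi]=\E[(np_k+Q_k)\phi],\qquad\text{where}\quad Q_k=(\alpha-1)kp_k+\sum_{l=1}^{k-1}p_lp_{k-l}.$$
\end{lem}
\begin{proof}
Since $\beta>0$, the density is absolutely continuous in each variable, with integrable partial derivatives. Its logarithmic derivative in $\theta_a$ is $\frac{\ii}{\alpha}\sum_{b\ne a}\frac{\zeta_a+\zeta_b}{\zeta_a-\zeta_b}$. Integrating by parts and pairing the terms $(a,b)$ and $(b,a)$, we obtain
$$\alpha\,\E[D_k\phi]=\E\Big[\Big(\alpha kp_k+\sum_{a<b}(\zeta_a+\zeta_b)\frac{\zeta_a^k-\zeta_b^k}{\zeta_a-\zeta_b}\Big)\phi\Big].$$
The summand equals $\zeta_a^k+\zeta_b^k+2\sum_{l=1}^{k-1}\zeta_a^l\zeta_b^{k-l}$. Hence the sum over $a<b$ is $(n-k)p_k+\sum_{l=1}^{k-1}p_lp_{k-l}$.
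\end{proof}

When $\beta=2$ we have $Q_1=0$. Higher powers reduce to this case by a result of Rains \cite{rains}, which is used in the same way in \cite{cjl}. We include the proof of the part we need.

\begin{lem}\label{split}
Let $U$ be Haar distributed on $U(n)$ and let $m=\min(k,n)$. Let $n_1,\dots,n_m$ be the sizes of the nonempty residue classes of $\{1,\dots,n\}$ modulo $k$. Then $\Tr(U^k)$ has the same law as $\sum_{j=1}^m\Tr U_j$, where the $U_j$ are independent and Haar distributed on $U(n_j)$.
\end{lem}
\begin{proof}
The Heine--Szeg\H{o} identity (see \cite[(1.6)]{cjl}) states that $\E\prod_au(\zeta_a)=\det(\hat u_{a-b})_{a,b=1}^n$ for a continuous function $u$ on the circle with Fourier coefficients $\hat u_l$. Take $u(\zeta)=v(\zeta^k)$. Then $\hat u_l=\hat v_{l/k}$ if $k$ divides $l$, and $\hat u_l=0$ otherwise. Sorting the indices by residue class, we see that the determinant is $\prod_j\det(\hat v_{a-b})_{a,b=1}^{n_j}$. For $v(\zeta)=\exp(\ii\operatorname{Re}(\xi\zeta))$ with $\xi\in\mathbb C$, this says that the two characteristic functions agree.
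\end{proof}

\begin{thm}\label{unitary}
Let $k,n\ge1$ and $m=\min(k,n)$, and let $U$ be Haar distributed on $U(n)$. Then
$$d_K\Big(\frac{|\Tr(U^k)|^2}{m},Y\Big)\le\frac{\sqrt{8m}}{n}.$$
\end{thm}
\begin{proof}
We work on the product of the eigenvalue tori of $U_1,\dots,U_m$, and mark the $j$-th factor by a superscript. Put
$$F=\frac1{\sqrt m}\sum_jp_1^{(j)},\qquad V=\frac1{\sqrt m}\sum_j\frac{D_1^{(j)}}{n_j},\qquad\text{so that}\quad V\overline F=1,\quad VF=-\frac1m\sum_j\frac{p_2^{(j)}}{n_j}.$$
By Lemma \ref{split}, $F$ has the law of $\Tr(U^k)/\sqrt m$. By Lemma \ref{loop}, $\E[V\phi]=\E[F\phi]$. The choice $\phi=\overline F$ shows that $\E|\Tr(U^k)|^2=\min(k,n)$ for all $k$ and $n$. In particular $\E|p_2^{(j)}|^2\le2$.

The variables $p_2^{(j)}$ are independent, and they are centered by rotation invariance. Since $n_j\ge\lfloor n/m\rfloor\ge n/(2m)$,
$$\E|VF|^2\le\frac1{m^2}\sum_j\frac2{n_j^2}\le\frac{8m}{n^2}.$$
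Apply Theorem \ref{expo} with $R=0$.
\end{proof}

\begin{rem}
In \cite[Theorem 1]{du} the bound is $\big((1+8\sqrt2)\sqrt k/n\big)^{1/2}$, and the variable used in the proof is $|\Tr(U^k)|^2/k$. For $k\le n$ this follows from Theorem \ref{unitary}, because $d_K\le\sqrt{d_K}$. For $k>n$ it follows once the normalization $k$ is replaced by $n$. Some change is necessary: for $k=2n$, Theorem \ref{unitary} shows that $|\Tr(U^k)|^2/k$ converges in law to $Y/2$, although the bound tends to zero. Much smaller bounds for large $n$ are proved in \cite{cjl} by an analysis of Fredholm determinants.
\end{rem}

\section{Approximate exponentiality for the circular ensemble}

For general $\beta$ we keep the remainder $Q_k$. Only second moments are needed, and Lemma \ref{loop} supplies them.

\begin{thm}\label{circular}
For every $\beta>0$ and $k\ge1$ there is a constant $C(k,\beta)$ such that, for the circular $\beta$-ensemble with any number $n\ge1$ of points,
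$$d_K\Big(\frac{\beta}{2k}|p_k|^2,Y\Big)\le\frac{C(k,\beta)}{n}.$$
\end{thm}
\begin{proof}
By Lemma \ref{loop}, Theorem \ref{expo} applies with
$$F=\frac{p_k}{\sqrt{\alpha k}},\qquad V=\frac{\sqrt{\alpha k}}{kn}D_k,\qquad R=\frac{Q_k}{n\sqrt{\alpha k}},\qquad VF=-\frac{p_{2k}}n.$$
Write $\sigma_r=(\E|p_r|^2)^{1/2}$. The Cauchy--Schwarz inequality gives
$$n\,d_K(|F|^2,Y)\le\sigma_{2k}+\frac1{\sqrt{\alpha k}}\Big(|\alpha-1|k\sigma_k+\sum_{l=1}^{k-1}\sigma_l\sigma_{k-l}\Big).$$
It remains to bound each $\sigma_r$ uniformly in $n$. If $n<2r$, then $\sigma_r\le2r$. If $n\ge2r$, we use Lemma \ref{loop} with power $r$ and $\phi=\overline{p_r}$, together with $|p_{r-l}|\le n$:
$$\frac n2\sigma_r^2\le\big(n+(\alpha-1)r\big)\sigma_r^2=\alpha rn-\sum_{l=1}^{r-1}\E[p_lp_{r-l}\overline{p_r}]\le\alpha rn+n\sigma_r\sum_{l=1}^{r-1}\sigma_l.$$
Hence $\sigma_r\le\sqrt{2\alpha r}+2\sum_{l=1}^{r-1}\sigma_l$, and induction on $r$ finishes the proof.
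\end{proof}

\begin{rem}
The bound in \cite[Theorem 6.2]{du} is asserted for $\beta\ge1$ and $n\ge N(k,\beta)$. It is at least $2(80kC_{E'}/\beta)^{1/4}n^{-1/2}$, where the quantity $C_{E'}$ defined there satisfies $C_{E'}\ge4k|\alpha-1|/(n-4k+\alpha)$ for $n\ge4k$. For $\beta\ne2$ the bound is thus at least a positive multiple of $n^{-3/4}$, so it follows from Theorem \ref{circular} for large $n$. For $\beta=2$ the printed bound is zero, which cannot hold because $|p_k|$ is bounded. Theorems \ref{unitary} and \ref{circular} give valid bounds in that case.
\end{rem}

\begin{thebibliography}{99}

\bibitem{cjl} K. Courteaut, K. Johansson and G. Lambert, From Berry--Esseen to super-exponential, arXiv:2204.03282.

\bibitem{du} W. Du, Constructing exchangeable pairs by diffusion on manifolds and its application, arXiv:2006.09460.

\bibitem{fathi} M. Fathi, Stein kernels and moment maps, \emph{Ann. Probab.} 47 (2019), 2172--2185.

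\bibitem{fr} J. Fulman and N. Ross, Exponential approximation and Stein's method of exchangeable pairs, arXiv:1207.5073.

\bibitem{gm} D. Grzybowski and M. Meckes, Stein's method, Markov processes, and linear eigenvalue statistics of random matrices, arXiv:2509.25451.

\bibitem{hoover} W. G. Hoover, Canonical dynamics: equilibrium phase-space distributions, \emph{Phys. Rev. A} 31 (1985), 1695--1697.

\bibitem{johansson} K. Johansson, On Szeg\H{o}'s asymptotic formula for Toeplitz determinants and generalizations, \emph{Bull. Sci. Math.} 112 (1988), 257--304.

\bibitem{kbb} D. Kusnezov, A. Bulgac and W. Bauer, Canonical ensembles from chaos, \emph{Ann. Physics} 204 (1990), 155--185.

\bibitem{llw} G. Lambert, M. Ledoux and C. Webb, Quantitative normal approximation of linear statistics of $\beta$-ensembles, \emph{Ann. Probab.} 47 (2019), 2619--2685.

\bibitem{lnp} M. Ledoux, I. Nourdin and G. Peccati, Stein's method, logarithmic Sobolev and transport inequalities, \emph{Geom. Funct. Anal.} 25 (2015), 256--306.

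\bibitem{meckes-L} E. Meckes, On the approximate normality of eigenfunctions of the Laplacian, \emph{Trans. Amer. Math. Soc.} 361 (2009), 5377--5399.

\bibitem{meckes-M} E. Meckes, On Stein's method for multivariate normal approximation, in \emph{High Dimensional Probability V: The Luminy Volume}, IMS Collect. 5 (2009), 153--178.

\bibitem{npr} I. Nourdin, G. Peccati and A. R\'eveillac, Multivariate normal approximation using Stein's method and Malliavin calculus, \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 46 (2010), 45--58.

\bibitem{rains} E. M. Rains, Images of eigenvalue distributions under power maps, \emph{Probab. Theory Related Fields} 125 (2003), 522--538.

\bibitem{stein} C. Stein, A bound for the error in the normal approximation to the distribution of a sum of dependent random variables, in \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, Vol. II (1972), 583--602.

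\bibitem{webb} C. Webb, Linear statistics of the circular $\beta$-ensemble, Stein's method, and circular Dyson Brownian motion, arXiv:1507.08670.

\end{thebibliography}

\end{document}
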